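```latex
\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Robl}{\mathfrak R^{\mathrm{obl}}}
\newcommand{\Rada}{\mathfrak R^{\mathrm{ada}}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Boost}{Boost}

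\begin{document}

\title[Minimax dynamic regret in zeroth-order non-convex learning]
{Minimax Dynamic Regret in Zeroth-Order\\ Non-Convex Learning via Hierarchical Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well a learner can follow a moving comparator when the payoff functions are Lipschitz, non-convex and adversarial, and only the received payoff is observed.
For comparators of path length $P\le T$ in $d$ dimensions, discretization gives regret $\tilde O(T^{\frac{d+1}{d+2}}+T^{\frac{d+2}{d+3}}P^{\frac1{d+3}})$.
We prove that this rate is optimal against adaptive adversaries, and that the minimax rate against oblivious adversaries is the polynomially smaller $T^{\frac{d+1}{d+2}}(1+P)^{\frac1{d+2}}$.
The latter is a special case of a formula that gives the oblivious minimax dynamic regret of \emph{every} compact metric space.
The formula is tight up to a factor $T^{o(1)}$ in general, and up to logarithmic factors on convex bodies of dimension $d\ge2$.
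A single algorithm attains it for all $P$ simultaneously, with high probability.
The algorithm passes promising actions along a relay of increasingly wide local searches, and then boosts the resulting gains.
\end{abstract}

\maketitle

\section{Introduction}

In zeroth-order online optimization, a learner tries to maximize a changing function that it may evaluate only once per round.
The interaction lasts $T$ rounds and has the following form:
\begin{enumerate}
\item The learner picks a point $x_t$ of a compact set $\K$, possibly at random.
\item An adversary picks a Lipschitz function $u_t\colon\K\to[0,1]$, which need not be concave.
\item The learner earns $u_t(x_t)$ and observes nothing else.
\end{enumerate}

Competing with a \emph{fixed} action is well understood.
In $d$ dimensions the optimal regret is of order $T^{\frac{d+1}{d+2}}$ \cite{Kle04,HMMR21,PS21}, and for stochastic payoffs Kleinberg, Slivkins and Upfal \cite{KSU19} found the optimal exponent of each compact metric space.
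A fixed action is a weak benchmark when the payoffs drift, however.
H\'eliou, Martin, Mertikopoulos and Rahier \cite{HMMR21} therefore studied the \emph{dynamic} regret.
Their hierarchical dual averaging method guarantees the rate $T^{\frac{d+2}{d+3}}V_T^{\frac1{d+3}}$, where $V_T=\sum_t\|u_{t+1}-u_t\|_\infty$ is the variation budget of \cite{BGZ15}.
They raised two questions: what is the minimax dynamic regret of the problem, and can it be reached without knowing the budget?
For stochastic rewards on an interval, Nguyen, Gaucher and Vernade \cite{NGV25} answered both in terms of the variation of the mean reward and its number of significant shifts.

We address these two questions for arbitrary payoff sequences.
For such sequences $V_T$ is typically of order $T$, so the budget must be placed on the comparator.
The standard choice, due to Zinkevich \cite{Zin03}, is to compete with every sequence $z_1,\dots,z_T$ whose \emph{path length} is at most $P$.
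This benchmark has been studied at length for convex problems, with gradient feedback \cite{ZLZ18} and with bandit feedback \cite{ZWZZ21,LBZ25}.
Without convexity, the best bound we know comes from discretization.
A path of length $P$ changes cell $O(P/\eps)$ times on a grid of mesh $\eps$, so a switching bandit algorithm \cite{ACFS02,Neu15} on the $\eps^{-d}$ cells, with $\eps$ tuned to $P$, has regret
\begin{equation}\label{eq:old}
\tilde O\Bigl(T^{\frac{d+1}{d+2}}+T^{\frac{d+2}{d+3}}P^{\frac1{d+3}}\Bigr).
\end{equation}
The exponents are those of \cite{HMMR21}, with $P$ in place of $V_T$.

\para{Our contributions}
We determine the minimax rate, and find that it depends on whether the adversary can react to the learner.
\begin{enumerate}
\item Against an \emph{oblivious} adversary, the rate in $d$ dimensions is
\begin{equation}\label{eq:new}
T^{\frac{d+1}{d+2}}(1+P)^{\frac1{d+2}},
\end{equation}
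up to logarithmic factors if $d\ge2$ and up to $T^{o(1)}$ if $d=1$ (Theorem~\ref{thm:body}).
Thus a comparator that travels across the whole domain is essentially no harder than one that stands still.
\item More generally, we give the oblivious minimax rate of every compact metric space, up to a factor $T^{o(1)}$ that does not depend on the space (Theorem~\ref{thm:metric}).
Our algorithm does not know $P$, and its guarantee holds with high probability for all comparators at once.
\item Against an \emph{adaptive} adversary, \eqref{eq:old} is optimal up to logarithmic factors (Theorem~\ref{thm:adaptive}).
The two adversaries therefore have different minimax exponents, even if $P$ is known and the learner's resources are unlimited.
\end{enumerate}

To see where the two rates come from, consider a bump of height $\eps$ that moves at speed $P/T$ under noise.
Confirming it takes $\eps^{-2}$ samples from the right cell.
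A learner that spreads its samples evenly collects only $\eps^{d+1}T/P$ of them before the bump leaves the cell, and this leads to \eqref{eq:old}.
A learner that inspects one cell at a time finds the bump after $\eps^{-d-2}$ rounds and can then follow it locally, which suggests \eqref{eq:new}.
An adaptive adversary defeats the second strategy by hiding the bump from any cell that is inspected closely.

The main work is to carry out the second strategy when there is no bump to find.
For arbitrary payoffs, the comparator's advantage may come in bursts, change sign, and be surrounded by decoys.
Our construction has two components:
(\emph{a}) a \emph{relay}, in which each candidate action pays for a wider local search out of what it has already earned;
and (\emph{b}) a \emph{boosting} scheme, which makes it enough to earn a polylogarithmic fraction of the comparator's advantage.

The closest work concerns switching regret with finitely many arms.
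Marinov and Zimmert \cite{MZ21} showed that adaptive adversaries prevent adaptation to an unknown number of switches.
Following a first step by Qian and Wei \cite{QW26}, Zhang \cite{Zha26} showed that oblivious adversaries do not.
These bounds charge a search over all arms for each switch, however short, so they do not give \eqref{eq:new}.
We share with \cite{Zha26} the ideas of challenging a reference learner on dyadic intervals and of doubling a rate once accumulated credit pays for it.
Running expensive tests with small probability is as in \cite{WL21}.
Keeping a pool of candidates, and asking what would have happened had the comparator entered it, is an idea from low-memory online learning \cite{PZ23,PR23}.
Our boosting scheme is in the spirit of \cite{BHKL15}.
The adaptive lower bound combines a cut-off rule like that of \cite{MZ21} with unpredictable paths \cite{BPP98,HM98}, which were used for a non-sequential detection problem in \cite{ACHZ08}.

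\section{Setup and preliminaries}

\subsection{The model}

The horizon $T\ge3$ is known to the learner, and we normalize the problem as follows.

\begin{assumption}\label{asm}
$(\K,\varrho)$ is a compact metric space of diameter at least $1$, and each $u_t\colon\K\to[0,1]$ is $1$-Lipschitz.
\end{assumption}

The main example is a \emph{convex body}: a compact convex set with nonempty interior in $\mathbb R^d$, with any norm.
An \emph{oblivious} adversary fixes $u_1,\dots,u_T$ in advance.
An \emph{adaptive} adversary may choose $u_t$ as a function of $x_1,\dots,x_{t-1}$.

\subsection{Regret against a moving comparator}

For a \emph{path} $z=(z_1,\dots,z_n)$, let
\[
\len(z)=\sum_{t=2}^n\varrho(z_{t-1},z_t),
\qquad
\Reg_z(n)=\sum_{t=1}^n[u_t(z_t)-u_t(x_t)].
\]
Passing to a subsequence never increases the length.
The minimax dynamic regret against oblivious adversaries is
\[
\Robl(T,P)=\inf_{\text{learners}}\ \sup_{\text{oblivious adversaries}}\ \E\sup_{\len(z)\le P}\Reg_z(T),
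\]
and $\Rada(T,P)$ is defined in the same way with adaptive adversaries.

A set is \emph{$\eps$-separated} if its points are at distance at least $\eps$ from one another.
An \emph{$\eps$-net} is an $\eps$-separated subset of $\K$ that is maximal under inclusion.

\begin{lemma}\label{lem:round}
For every path $z$ and every $\eps$-net $Y$, there is a path $\hat z$ in $Y$ such that $\varrho(z_t,\hat z_t)\le2\eps$ for all $t$, $\len(\hat z)\le3\len(z)$, and $\hat z$ changes value at most $\len(z)/\eps$ times.
\end{lemma}

\begin{proof}
Start at a net point within $\eps$ of $z_1$.
Whenever the current net point is more than $2\eps$ away from $z_t$, move to one within $\eps$ of $z_t$.
If $s<s'$ are consecutive times at which a net point is chosen, then $\varrho(z_s,z_{s'})>\eps$.
Hence $\varrho(\hat z_s,\hat z_{s'})\le\varrho(z_s,z_{s'})+2\eps\le3\varrho(z_s,z_{s'})$, and the claims follow by summation.
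\end{proof}

\subsection{The critical scale}

A comparator with budget $P$ can hide about $1+P/\diam Y$ times in a set $Y$.
This motivates the following quantity.

\begin{definition}\label{def:phi}
For $\eps\in(0,1]$ and $P\ge0$, let
\begin{align*}
\C(\eps,P)&=\max\Bigl\{|Y|\Bigl(1+\frac{P}{\diam Y}\Bigr):Y\subseteq\K\text{ is $\eps$-separated and }|Y|\ge2\Bigr\},\\
\Phi(T,P)&=T\cdot\sup\{\eps\in(0,1]:\C(\eps,P)\ge\eps^2T\}.
\end{align*}
\end{definition}

The maximum exists by compactness and is nonincreasing in $\eps$.
Also, $\sqrt T\le\Phi(T,P)\le T$.
Let $\eps^*(P)$ be the smallest integer power of $2$ that is strictly larger than $\Phi(T,P)/T$.
Then $\eps^*(P)T\le2\Phi(T,P)$, and
\begin{equation}\label{eq:critical}
\C(\eps^*(P),P)\le\eps^*(P)^2\,T\qquad\text{whenever }\Phi(T,P)<T.
\end{equation}

We express all logarithmic factors through
\[
\Lambda=\lceil20\log_2T\rceil^3\ge8000,\qquad\Pi=\Lambda^{26}.
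\]
When constructing and analyzing our algorithm we assume $T\ge\Lambda^8$ and $\Phi(T,0)<T$, since its regret bound is trivial otherwise.

\section{Learning against a default action}\label{sec:default}

\subsection{Basic setup}

Suppose that an action set $X$ is enlarged by a \emph{default action} $\bot$, with arbitrary payoffs $u_t(\bot)\in[0,1]$ fixed in advance.
These payoffs are observed only when $\bot$ is played.
We define the learner's \emph{gain} after $n$ rounds, and the \emph{advantage} of a path $z$ in $X$ on a set of rounds $I$, by
\[
W(n)=\sum_{t=1}^n[u_t(x_t)-u_t(\bot)],\qquad G_z(I)=\sum_{t\in I}[u_t(z_t)-u_t(\bot)].
\]
We abbreviate $G_z(\{1,\dots,n\})$ to $G_z(n)$.
Low regret means that $W$ is nearly as large as $G_z$.
We now show that it suffices to make $W$ as large as a small fraction of $G_z$.

\subsection{The boosting scheme}

Let $\W$ be a learner on $X\cup\{\bot\}$ and let $c\in(0,1)$.
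Set $J=\lceil c^{-1}\log T\rceil$, and let $p$ be the distribution on $\{1,\dots,J\}$ with $p_j\propto(1-c)^{J-j}$.
The learner $\Boost_c(\W)$ on $X$ keeps $J$ independent copies of $\W$ and proceeds as follows in round $t$:
\begin{enumerate}
\item Let $x_t^0$ be a fixed point of $X$. For $j=1,\dots,J$, let $x_t^j$ be the next action of copy $j$ if that action lies in $X$, and let $x_t^j=x_t^{j-1}$ if it is $\bot$.
\item Draw $j_t\sim p$, play $x_t^{j_t}$, and report the payoff to copy $j_t$. The other copies do not advance, and they keep their pending actions.
\end{enumerate}
Each copy thus treats the copies below it as its default.
The lower copies make worse proposals, but they are played less often in the same proportion.

\begin{proposition}\label{prop:boost}
Fix $n\le T$, payoffs $u_1,\dots,u_n\colon X\to[0,1]$, a path $z$ and a number $E\ge0$.
Suppose that, whenever $\W$ is run on a fixed subsequence of these rounds with any fixed default payoffs, it finishes with $W\ge cG_z-E$ with probability at least $1-\delta$.
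Then, with probability at least $1-J(\delta+4e^{-\Lambda})$, $\Boost_c(\W)$ satisfies
\[
\Reg_z(n)\le J^2(E+\Lambda\sqrt n).
\]
\end{proposition}

The proof is in Appendix~\ref{app:boost}.

\section{Hierarchical relays}\label{sec:relay}

We first work on finite spaces, with arbitrary payoffs in $[0,1]$ that are fixed in advance.
Lipschitz continuity plays no role until Section~\ref{sec:HR}.

\subsection{Profiles and trackers}

A \emph{profile} consists of a depth $1\le L\le2\log_2T$, integers $1=V_0\le V_1\le\dots\le V_L\le T$, and radii $r_0,\dots,r_{L-1}>0$.
We allow infinite distances.
A metric space has \emph{level} $\ell\in\{1,\dots,L\}$ if it has at most $V_\ell+1$ points and, for each $j<\ell$, its open balls $B(y,r_j)$ have at most $V_j$ points.
A space of level $0$ consists of two points at infinite distance.

We place $\bot$ at infinite distance from all other points.
If $Y$ has level $\ell$, then $B(y,r_j)\cup\{\bot\}$ has level $j$ for all $y\in Y$ and $j<\ell$.
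Define $a_0=\Lambda^3$, $\lambda_0=0$, and
\begin{equation}\label{eq:lambda}
a_\ell=\Pi V_\ell,\qquad
\lambda_\ell=\Pi\Bigl(\lambda_{\ell-1}+\frac{V_\ell}{r_{\ell-1}}\Bigr)=\sum_{j=1}^{\ell}\Pi^{\ell-j+1}\frac{V_j}{r_{j-1}}
\qquad(\ell\ge1).
\end{equation}
Finally, let $\delta_\ell=T^{4\ell}e^{-\Lambda}$, and note that $\delta_L\le T^{-100}$.

\begin{definition}\label{def:tracker}
A learner on a space of level $\ell$ is a \emph{tracker} with accuracy $\eps\in(0,1]$ if, for every $n\le T$, every payoff sequence and every path $z$ of finite length, with probability at least $1-\delta_\ell$,
\begin{equation}\label{eq:tracker}
\Reg_z(n)\le\eps n+\frac{a_\ell+\Pi\lambda_\ell\len(z)}{\eps}.
\end{equation}
The learner is not told $n$.
\end{definition}

Note that the start-up cost $a_\ell$ carries a single factor $\Pi$ at every level.
This will give logarithmic overheads in dimension $d\ge2$.

\subsection{The relay mechanism}

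Let $Y$ have level $\ell\ge1$, and suppose that trackers exist at all lower levels.
The \emph{relay} with accuracy $\eps\in(0,1]$ and intensity $q\in(0,1]$ is a learner on $Y\cup\{\bot\}$.
It has $m=\lceil\log_2(V_\ell+1)\rceil$ \emph{stages}, so that $|Y|\le2^m\le2V_\ell$, and it uses the targets
\[
g_i=2^i\Lambda^4/\eps,\qquad i=0,1,\dots,m.
\]
Let $j(i)$ be the largest $j<\ell$ with $64a_j\le\eps g_i$; the value $j=0$ always qualifies.
A \emph{block} is an interval of rounds $(k2^h,(k+1)2^h]$, for integers $k,h\ge0$ with $2^h\le\min\{T,g_0/\eps\}$.

\para{Channels and scores}
There are $\Lambda$ channels: a control channel numbered $0$, one for each block length, one for each stage, and unused ones.
In each round the relay draws a channel $c_t$ uniformly at random.
If this channel is occupied by a trial or a runner, as defined below, then the occupant chooses the action and adds the payoff to its \emph{score}.
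Otherwise the relay plays $\bot$.
The control channel is never occupied, and when it is drawn the payoff $u_t(\bot)$ is subtracted from the score of every occupant.

\para{Scouts}
Each block independently receives a \emph{scout} with probability $q$.
The scout picks a point $y\in Y$ uniformly at random.
At the start of each round of its block it tosses a coin with bias $\eps$.
On heads, it opens a \emph{trial} with score $0$, unless one is already open.
A trial occupies the channel of its block length and always plays $y$.
It closes when its score becomes negative, when its score reaches $g_0$, or when the block ends.
If the score reaches $g_0$, the scout has \emph{succeeded} and opens no more trials.

\para{Runners}
When the block of a successful scout ends, the relay receives a \emph{credit} of $g_0$, and a \emph{runner} with center $y$ enters stage $1$.
On entering stage $i$, a runner does three things:
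\begin{enumerate}
\item It evicts the runner currently in stage $i$, if there is one. An evicted runner is discarded.
\item It resets its score to $0$.
\item It starts a fresh tracker of level $j(i)$ and accuracy $\eps$ on $B(y,r_{j(i)})\cup\{\bot\}$. This tracker treats $\bot$ as an ordinary action, and advances only when the channel of stage $i$ is drawn.
\end{enumerate}
The runner \emph{finishes} stage $i$ when its score reaches $g_i$.
The relay then receives a credit of $g_i$, and the runner enters stage $i+1$, or retires if $i=m$.
A runner that spends $\lfloor g_i/(64\eps)\rfloor$ rounds of the relay in stage $i$ without finishing is discarded.

These moves take place at the end of a round.
The stages are processed first, from $m$ down to $1$, and then the blocks that have just ended, in order of increasing length.
Let $A(n)$ be the total credit after $n$ rounds.
Each credit of $g_i$ requires at least $g_i$ plays of its own, so $A(n)\le n$.

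The next result is the core of the paper.
Its first inequality says that credit is backed by actual gain, and its second says that a good comparator forces credit to accumulate.

\begin{proposition}\label{prop:relay}
Fix $n\le T$, a payoff sequence and a path $z$ of finite length in $Y$.
With probability at least $1-T^3\delta_{\ell-1}$, the relay satisfies
\begin{align}
W(n)&\ge\frac{A(n)}2-\Lambda^2(q\eps n+\sqrt n)-\frac{\Lambda^6}{\eps},\label{eq:safe}\\
A(n)&\ge q\Bigl[\frac{G_z(n)}{\Lambda^3}-\eps n-\frac{\lambda_\ell\len(z)}{\eps}\Bigr]-\frac{\Lambda^6V_\ell}{\eps}.\label{eq:progress}
\end{align}
\end{proposition}

The idea behind \eqref{eq:progress} is as follows.
A scout lands on the comparator with probability only $1/|Y|$.
If it does so at a suitable time and is left alone, its runner finishes all stages and earns at least $|Y|g_0$, which makes up for these odds.
The runner can be stopped only by a younger runner that has itself earned credit, and younger runners behave in the same way whether or not the scout was lucky.
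The full proof is in Appendix~\ref{app:relay}.

Boosting a relay gives a tracker, which completes the recursion.

\begin{proposition}\label{prop:tracker}
Trackers of every accuracy $\eps\in(0,1]$ exist on every space of level $\ell\le L$.
For $\ell\ge1$, one may take $\Boost_c(\W)$, where $c=1/(2\Lambda^3)$ and $\W$ is the relay with accuracy $\eps/\Lambda^{11}$ and intensity $1$.
\end{proposition}

\subsection{The hierarchical relay algorithm}\label{sec:HR}

We now return to $\K$.
Let $\eps_0=\eps^*(0)$, and call the powers of $2$ in $[\eps_0,1]$ \emph{scales}.
For each scale $\eps$, fix an $\eps$-net $Y_\eps$ with at least two points.
By \eqref{eq:critical},
\begin{equation}\label{eq:net}
|Y_\eps|\le\eps_0^2T\le T.
\end{equation}
Fix also a profile with $V_L=|Y_\eps|$ for which $Y_\eps$ has level $L$, and write $\lambda(\eps)$ for the corresponding $\lambda_L$.
Explicit profiles are given in Appendix~\ref{app:upper}.

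We define a learner $\W^*$ on $\K\cup\{\bot\}$ that works in epochs, with rates $\gamma=\eps_0,2\eps_0,4\eps_0,\dots$
\begin{enumerate}
\item At the start of an epoch, for each scale $\eps\ge\gamma$, it starts a fresh relay on $Y_\eps$ with accuracy $\eps$ and intensity $q=\gamma/\eps$.
\item In each round it draws a label $h$ uniformly from $\{0,\dots,\Lambda-1\}$. It gives the round to the relay of scale $2^{-h}$ if there is one, and plays $\bot$ otherwise.
\item The epoch ends once its relays have a total credit of at least $\Lambda^8\gamma T$.
\end{enumerate}
Credit never exceeds $T$, so $\gamma$ never exceeds $1$.
The \emph{hierarchical relay} algorithm is
\begin{equation}\label{eq:HR}
\Boost_{c}(\W^*)\qquad\text{with }c=\Lambda^{-6}.\tag{HR}
\end{equation}
It depends on $\K$ and $T$, but not on $P$.

\section{Analysis and results}

\para{Oblivious adversaries}
Our main theorem identifies $\Phi$ as the minimax dynamic regret.

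\begin{theorem}\label{thm:metric}
There is an absolute constant $C$ such that the following hold for every space satisfying Assumption~\ref{asm}.
\begin{enumerate}
\item[(a)] For all $P\ge0$, we have $\Robl(T,P)\ge\Phi(T,P)/80$.
\item[(b)] With suitable profiles, against any oblivious adversary and with probability at least $1-1/T$, \eqref{eq:HR} satisfies
\[
\Reg_z(T)\le e^{C\sqrt{\log T\log\log T}}\;\Phi(T,\len(z))\qquad\text{for all paths }z.
\]
\end{enumerate}
In particular, $\Robl(T,P)=T^{o(1)}\Phi(T,P)$, uniformly in $\K$ and $P$.
\end{theorem}

In dimension at least two, the overhead is polylogarithmic.

\begin{theorem}\label{thm:body}
Let $\K$ be a convex body in $\mathbb R^d$.
Then, with constants depending only on $\K$ and the norm,
\[
\Phi(T,P)=\Theta\Bigl(\min\Bigl\{T,\;T^{\frac{d+1}{d+2}}(1+P)^{\frac1{d+2}}\Bigr\}\Bigr).
\]
If $d\ge2$, Theorem~\ref{thm:metric}(b) holds with the factor $O(\log^{C}T)$ in place of $e^{C\sqrt{\log T\log\log T}}$, for an absolute constant $C$.
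\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.
Theorem~\ref{thm:metric} also applies to ordinary multi-armed bandits, because the Lipschitz condition is vacuous when all distances are at least $1$.

\begin{example}[Ordered arms]
Let $\K=\{1,\dots,K\}$ with $\varrho(i,j)=|i-j|$ and $K\ge2$.
Then $K+P\le\C(\eps,P)\le K+2P$.
The minimax regret against sequences that make $P$ moves between neighboring arms is therefore $T^{o(1)}\min\{T,\sqrt{(K+P)T}\}$.
For $P$ unrestricted switches, the rate is $\min\{T,\sqrt{K(1+P)T}\}$.
Locality thus turns the product of $K$ and $P$ into a sum.
\end{example}

\begin{remark}
If some sequence of maximizers $x_t^*\in\arg\max u_t$ has length $P$, Theorem~\ref{thm:body} bounds the dynamic regret $\sum_t[\max u_t-u_t(x_t)]$ of \cite{HMMR21} by the rate \eqref{eq:new}, even if $V_T$ is of order $T$.
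Both of our lower bounds use comparators of this kind.
\end{remark}

\begin{remark}
One can also recover the rate of \cite{HMMR21}.
Following \cite{BGZ15}, cut time into $S$ batches of length at most $\lceil T/S\rceil$, and let $z$ play a maximizer of the first payoff of each batch.
Then $\len(z)\le(S-1)\diam\K$, and $z$ loses at most $2\lceil T/S\rceil V_T$ against the maximizers.
Optimizing over $S$ shows that \eqref{eq:HR} attains $T^{\frac{d+1}{d+2}}+T^{\frac{d+2}{d+3}}V_T^{\frac1{d+3}}$ against oblivious adversaries, up to the overheads above and without knowing $V_T$.
\end{remark}

\para{Adaptive adversaries}
The improvement from \eqref{eq:old} to \eqref{eq:new} is impossible if the adversary can react.

\begin{theorem}\label{thm:adaptive}
Let $\K=[0,1]^d$ with the supremum norm, let $0\le P\le T$, and set
$R=T^{\frac{d+1}{d+2}}+T^{\frac{d+2}{d+3}}P^{\frac1{d+3}}$.
There are constants $c_d,C_d>0$ such that
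\[
c_d\,R/\log T\le\Rada(T,P)\le C_d\,R\log T.
\]
\end{theorem}

For example, take $d=2$ and $P=1$.
The minimax regret is then $\tilde\Theta(T^{3/4})$ against oblivious adversaries and $\tilde\Theta(T^{4/5})$ against adaptive ones.
In the lower bound, the comparator is drawn before play begins, and only the payoffs adapt.

\begin{remark}
Our results settle the exponents, but they do not give a practical algorithm.
We have not optimized the logarithmic factors, and our proof gives an exponent of a few hundred in Theorem~\ref{thm:body}.
We do not know whether the overhead can be made polylogarithmic for $d=1$ or for general spaces.
The analogue of $\Phi$ for adaptive adversaries on general spaces is also open.
\end{remark}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Guarantees for the boosting scheme}\label{app:boost}

\begin{proof}[Proof of Proposition~\ref{prop:boost}]
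Write $d_t^j=u_t(z_t)-u_t(x_t^j)$, and let
\[
R_j=\sum_{t\le n}d_t^j,\qquad
\tilde R_j=\sum_{t\le n:\,j_t=j}d_t^j,\qquad
\tilde G_j=\sum_{t\le n:\,j_t=j}d_t^{j-1}.
\]
Then $\Reg_z(n)=\sum_{j=1}^J\tilde R_j$.

Condition on the sequence $(j_t)$ and on the internal randomness of copies $1,\dots,j-1$.
This fixes the subsequence on which copy $j$ runs and its default payoffs $u_t(x_t^{j-1})$, and it leaves the randomness of copy $j$ untouched.
On this subsequence the advantage of $z$ is $\tilde G_j$, and the gain of copy $j$ is $\tilde G_j-\tilde R_j$.
Hence, with probability at least $1-\delta$,
\[
\tilde R_j\le(1-c)\tilde G_j+E.
\]

Next, $j_t$ is independent of the past and of the proposals of round $t$.
Let $\Delta=\sqrt{2\Lambda n}$.
By Azuma's inequality, each of the bounds $|\tilde R_j-p_jR_j|\le\Delta$ and $|\tilde G_j-p_jR_{j-1}|\le\Delta$ fails with probability at most $2e^{-\Lambda}$.

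Suppose that all these inequalities hold.
For $j\ge2$ we have $(1-c)p_j=p_{j-1}$, so
\[
\tilde R_j\le p_{j-1}R_{j-1}+\Delta+E\le\tilde R_{j-1}+2\Delta+E.
\]
Since $(1-c)p_1\le(1-c)^J\le1/T$, we also have $\tilde R_1\le1+\Delta+E\le2\Delta+E$.
Thus $\tilde R_j\le j(E+2\Delta)$.
Summing over $j$ and using $2\Delta\le\Lambda\sqrt n$ proves the claim.
\end{proof}

\section{Guarantees for relays and trackers}\label{app:relay}

We first prove Proposition~\ref{prop:relay}.
Fix $n$, the payoffs and $z$, and write $G=G_z$.
For an interval of rounds $I$, let $\len(I)=\sum_{t\in I,\,t\ge2}\varrho(z_{t-1},z_t)$ and $I^c=\{t\in I:c_t=c\}$.

\subsection{Sources of randomness}

The relay's randomness consists of the \emph{schedule} $(c_t)$ and of an independent \emph{seed} for each block.
A seed specifies whether there is a scout, the scout's point and coins, and the randomness of the $m$ trackers of its runner.
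Given the schedule, a seed determines what the scout does.
It also determines the \emph{free run} of the runner, by which we mean what the runner would do if it were never evicted.
The actual run is an initial segment of the free run.

Order the blocks by right endpoint, and break ties by increasing length.
We call later blocks, and their runners, \emph{younger}.

\begin{lemma}\label{lem:order}
Given the schedule, the actual runs of all runners younger than a block $B$ are determined by the seeds of the blocks younger than $B$.
\end{lemma}

\begin{proof}
Among the runners present at any time, older ones are in higher stages.
Indeed, a new runner is the youngest and enters stage $1$, and a runner that moves up by one stage evicts its occupant, so it overtakes nobody.
A runner can therefore be evicted only by a younger one.
The claim follows by induction, starting from the youngest block that ends by round $n$.
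\end{proof}

Call the schedule \emph{regular} if, for every interval $I\subseteq\{1,\dots,n\}$, every channel $c$, and both $f_t=u_t(z_t)$ and $f_t=u_t(\bot)$,
\[
\Bigl|\sum_{t\in I^c}f_t-\frac1\Lambda\sum_{t\in I}f_t\Bigr|\le\sqrt{\Lambda|I|}.
\]
By Hoeffding's inequality, this fails with probability at most $4\Lambda T^2e^{-\Lambda}$.
Since $2\sqrt{\Lambda|I|}\le\eps|I|+\Lambda/\eps$, a regular schedule satisfies
\begin{align}
\sum_{t\in I^c}u_t(\bot)-\sum_{t\in I^0}u_t(\bot)&\ge-\eps|I|-\Lambda/\eps,\label{eq:reg1}\\
\sum_{t\in I^c}u_t(z_t)-\sum_{t\in I^0}u_t(\bot)&\ge G(I)/\Lambda-\eps|I|-\Lambda/\eps.\label{eq:reg2}
\end{align}

\begin{lemma}\label{lem:stage}
Fix a regular schedule, and condition on a free run up to its entry into stage $i$.
For an initial interval $I$ of its stay in this stage, let $Z(I)$ be its score at the end of $I$.
Each of the following holds with probability at least $1-T\delta_{\ell-1}$:
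\begin{enumerate}
\item[(a)] $Z(I)\ge-g_i/16$ for all such $I$.
\item[(b)] $Z(I)\ge G(I)/\Lambda-\lambda_\ell\len(I)/\eps-g_i/16$ for all such $I$ on which $z$ stays in $B(y,r_{j(i)})$, where $y$ is the runner's center.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the conditioning, the tracker has fresh randomness and faces a fixed payoff sequence.
Apply \eqref{eq:tracker} for each of the at most $T$ possible endpoints of $I$.
For (a), use the constant path $\bot$ and \eqref{eq:reg1}.
For (b), use the restriction of $z$ to the tracker's rounds, the bound $\Pi\lambda_{j(i)}\le\lambda_\ell$, and \eqref{eq:reg2}.
In both cases the remaining error is at most $2\eps|I|+a_{j(i)}/\eps+\Lambda/\eps$.
Each of $\eps|I|$, $a_{j(i)}/\eps$ and $\Lambda/\eps$ is at most $g_i/64$, by the time limit, the choice of $j(i)$ and the value of $g_0$, respectively.
\end{proof}

\subsection{Credit is backed by gain}

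We prove \eqref{eq:safe}.
Let $\Sigma$ be the sum of the last scores of all trials and of all stays of runners in stages, up to round $n$.
Let $k_t\le\Lambda$ be the number of occupied channels in round $t$.
Then
\[
W(n)-\Sigma=\sum_{t\le n}u_t(\bot)\bigl(k_t\one\{c_t=0\}-\one\{c_t\text{ is occupied}\}\bigr).
\]
Occupancy is decided before $c_t$ is drawn, so this is a martingale with increments bounded by $\Lambda$.
By Azuma's inequality, $W(n)\ge\Sigma-\Lambda^2\sqrt n$ with probability at least $1-e^{-\Lambda}$.

Suppose that the schedule is regular and that Lemma~\ref{lem:stage}(a) holds for every block and stage.
At most $2T$ blocks end by round $n$, so the second condition fails with probability at most $2\Lambda T^2\delta_{\ell-1}$.
Successful trials and finished stages contribute at least $A(n)$ to $\Sigma$.
An unfinished stay in stage $i$ contributes at least $-g_i/16=-g_{i-1}/8$, and it began with its own credit of $g_{i-1}$.
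Every other trial contributes at least $-1$.
Thus $\Sigma\ge\frac78A(n)-U$, where $U$ is the number of trials.

To bound $U$, recall that a sum of independent variables in $[0,b]$ exceeds twice its mean plus $b\Lambda$ with probability at most $e^{-\Lambda}$.
Each round lies in at most $\Lambda$ blocks, and blocks have length at most $g_0/\eps$.
So, except with probability $e^{-\Lambda}$, scouts toss at most $2\Lambda qn+\Lambda g_0/\eps$ coins by round $n$.
Applying the same bound to these coins gives, except with a further probability $e^{-\Lambda}$,
\[
U\le4\Lambda q\eps n+2\Lambda g_0+\Lambda\le\Lambda^2q\eps n+\Lambda^6/\eps.
\]
Together, these estimates give \eqref{eq:safe}.

\subsection{A good comparator forces credit}

We now prove \eqref{eq:progress}.
We condition on a regular schedule throughout.

\para{Step 1: Checkpoints}
Write $G(s,t]$ and $\len(s,t]$ for the values of $G$ and $\len$ on the interval $(s,t]$.
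Define
\[
F(t)=G(0,t]-\Lambda^3\Bigl(\eps t+\frac{\lambda_\ell\len(0,t]}{\eps}\Bigr),
\qquad w=8\Lambda^2g_0,\qquad N=\lfloor F(n)/w\rfloor.
\]
Our goal is $A(n)\ge qF(n)/\Lambda^3-\Lambda^6V_\ell/\eps$, so we may assume $F(n)\ge0$.
Note that $F(0)=0$, and that $F$ and $G$ increase by at most $1$ per round.

For $0\le k<N$, let $t_k$ be the last $t\in\{0,\dots,n\}$ with $F(t)\le kw$.
Then $kw-1<F(t_k)\le kw$, the $t_k$ are strictly increasing, and $F(t)>F(t_k)$ for all $t>t_k$.

Call $k$ \emph{usable} if $0\le k<N-2^m$.
For usable $k$ and $0\le i\le m$, let $\tau_{k,i}$ be the first $t>t_k$ with $G(t_k,t]\ge2^iw-1$.
Since $G(t_k,t_{k+2^i}]\ge F(t_{k+2^i})-F(t_k)>2^iw-1$, this time exists, and
\begin{equation}\label{eq:deadline}
\tau_{k,i}\le t_{k+2^i},\qquad G(t_k,t]\le2^iw\quad\text{for }t_k<t\le\tau_{k,i}.
\end{equation}
In particular, $\tau_{k,i}$ is strictly increasing in $i$.
Combining \eqref{eq:deadline} with $F(\tau_{k,i})>F(t_k)$ gives
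\begin{equation}\label{eq:slow}
\eps(\tau_{k,i}-t_k)+\frac{\lambda_\ell\len(t_k,\tau_{k,i}]}{\eps}\le\frac{2^iw}{\Lambda^3}=\frac{8g_i}{\Lambda}.
\end{equation}

\para{Step 2: The comparator stays in range}
Let $j=j(i)$.
We have $\eps g_i\le64\Pi V_{j+1}$.
For $j<\ell-1$ this follows from the maximality of $j$, and for $j=\ell-1$ it follows from $\eps g_m\le2\Lambda^4V_\ell$.
Also, $\lambda_\ell\ge\Pi V_{j+1}/r_j$ by \eqref{eq:lambda}.
Hence \eqref{eq:slow} yields
\begin{equation}\label{eq:range}
\len(t_k,\tau_{k,i}]\le\frac{8\eps g_i}{\Lambda\lambda_\ell}\le\frac{512}{\Lambda}\,r_{j(i)}<r_{j(i)}.
\end{equation}
Now $j(0)=0$, and open balls of radius $r_0$ are single points.
So $z$ has a constant value $y_k$ on $(t_k,\tau_{k,0}]$, and it stays in $B(y_k,r_{j(i)})$ on $(t_k,\tau_{k,i}]$.

By \eqref{eq:slow}, the interval $(t_k,\tau_{k,0}]$ has length at most $g_0/\eps$.
It is therefore a disjoint union of at most $2\log_2T+2\le\Lambda$ blocks.
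Choose one of them, $B_k$, with $G(B_k)\ge(w-1)/\Lambda$.
These blocks are deterministic.
Since $B_k\subseteq(t_k,t_{k+1}]$, they are distinct and become younger as $k$ grows.

\para{Step 3: Lucky seeds}
Let $X_k$ be the indicator of the following event: $B_k$ has a scout, the scout picks $y_k$ and succeeds, and the free run of its runner finishes stage $i$ by round $\tau_{k,i}$ for every $i=1,\dots,m$.
This event depends only on the seed of $B_k$.

\begin{lemma}\label{lem:lucky}
For every usable $k$, we have $\PP(X_k=1)\ge q\,2^{-m-1}$.
\end{lemma}

\begin{proof}
With probability at least $q2^{-m}$, there is a scout and it picks $y_k$.
Condition on this event, and write $B_k=(s,e]$.

\emph{The scout.}
For $s\le t\le e$, let $Z(t)$ be the score that a trial would have after round $t$ if it were kept open on all of $(s,t]$.
The schedule determines $Z$, and $Z$ increases by at most $1$ per round.
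By \eqref{eq:reg2} and \eqref{eq:slow},
\[
Z(e)\ge\frac{w-1}{\Lambda^2}-\frac{8g_0}{\Lambda}-\frac{\Lambda}{\eps}\ge7g_0.
\]
For each integer $0\le v<\Lambda/\eps$, let $\sigma_v$ be the last $t\in[s,e]$ with $Z(t)\le v$.
Then $\sigma_v<e$ and $Z(\sigma_v)\in(v-1,v]$, so these times are distinct.
With probability at least $1-(1-\eps)^{\Lambda/\eps}\ge1-e^{-\Lambda}$, the coin of some round $\sigma_v+1$ shows heads.
Unless the scout has already succeeded, a trial with nonnegative score is then open at the start of that round.
We have $Z(t)>Z(\sigma_v)$ for $t>\sigma_v$, and $Z(e)-Z(\sigma_v)\ge g_0$.
This trial therefore reaches $g_0$ without ever becoming negative.

\emph{The runner.}
With probability at least $1-mT\delta_{\ell-1}$, Lemma~\ref{lem:stage}(b) holds in every stage that the free run enters.
On this event we argue by induction on $i\ge1$.
Suppose that all earlier stages were finished on time, but that stage $i$ is not finished by round $\tau_{k,i}$.
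By \eqref{eq:slow}, the time limit of stage $i$ has not been reached by then.
The stays in stages $1,\dots,i$ thus partition $(e,\tau_{k,i}]$.
By Step 2 and the induction hypothesis, $z$ lies in the tracker's ball throughout each of these stays.

By \eqref{eq:deadline}, $G(e,\tau_{k,i}]\ge2^iw-1-w\ge2^iw/4$.
Summing Lemma~\ref{lem:stage}(b) over the stays and using \eqref{eq:slow}, their scores add up to at least
\[
\frac{2^iw}{4\Lambda}-\frac{8g_i}{\Lambda}-\frac{g_i}{8}
=\Bigl(2\Lambda-\frac8\Lambda-\frac18\Bigr)g_i>4g_i.
\]
But a score in stage $i'$ is always below $g_{i'}+1$, so the sum is at most $4g_i$.
This contradiction completes the induction.
Finally, $e^{-\Lambda}+mT\delta_{\ell-1}\le1/2$.
\end{proof}

\para{Step 4: Evictions}
For usable $k$, let $O_k=0$ if, for some $i\in\{1,\dots,m\}$, a runner younger than $B_k$ enters stage $i$ by the end of round $t_{k+2^i}$.
Let $O_k=1$ otherwise.
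If $X_k=O_k=1$, then \eqref{eq:deadline} shows that the runner of $B_k$ is never evicted, so it finishes stage $m$.
With sums taken over usable $k$, this gives
\begin{equation}\label{eq:count1}
A(n)\ge g_m\sum_kX_kO_k.
\end{equation}
An entry into stage $i$ at the end of round $t$ can force $O_k=0$ only if $t_k<t\le t_{k+2^i}$.
At most $2^i$ indices $k$ satisfy this, and the entry comes with a credit of $2^{i-1}g_0$.
Therefore
\begin{equation}\label{eq:count2}
\sum_kO_k\ge N-2^m-2A(n)/g_0.
\end{equation}

Now reveal the seeds from the youngest block to the oldest.
By Lemma~\ref{lem:order}, $O_k$ and all pairs $(X_{k'},O_{k'})$ with $k'>k$ are known before the seed of $B_k$ is revealed.
By Lemma~\ref{lem:lucky}, $\E e^{-X_k}\le\exp(-q2^{-m-2})$.
Conditioning successively gives
\[
\E\exp\Bigl(\sum_kO_k\bigl(q2^{-m-2}-X_k\bigr)\Bigr)\le1.
\]
So, with probability at least $1-e^{-\Lambda}$, we have $\sum_kX_kO_k\ge q2^{-m-2}\sum_kO_k-\Lambda$.
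Together with \eqref{eq:count1} and \eqref{eq:count2}, this yields
\[
A(n)\ge\frac q4\bigl(g_0N-g_m-2A(n)\bigr)-\Lambda g_m.
\]
Since $q\le1$, $g_0N\ge F(n)/(8\Lambda^2)-g_0$ and $g_m\le2\Lambda^4V_\ell/\eps$, we conclude that
\[
A(n)\ge\frac{qF(n)}{48\Lambda^2}-\Lambda g_m\ge\frac{qF(n)}{\Lambda^3}-\frac{\Lambda^6V_\ell}{\eps}.
\]
This is \eqref{eq:progress}.
The exceptional events have total probability at most $(6\Lambda T^2+4)\delta_{\ell-1}\le T^3\delta_{\ell-1}$, which proves Proposition~\ref{prop:relay}. \qed

\subsection{Closing the recursion}

\begin{proof}[Proof of Proposition~\ref{prop:tracker}]
At level $0$ there are two actions, and paths of finite length are constant.
We use Exp3-IX with its anytime tuning \cite[Theorem~1]{Neu15}.
On two actions, its regret after any fixed number $n$ of rounds is at most $12\sqrt n\log(2/\delta)$ with probability at least $1-\delta$.
For $\delta=e^{-\Lambda}$, this is at most $\eps n+36(\Lambda+1)^2/\eps\le\eps n+a_0/\eps$.

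Let $\ell\ge1$ and $\eps'=\eps/\Lambda^{11}$.
By induction, the relay with accuracy $\eps'$ and intensity $1$ is well defined.
Combine \eqref{eq:safe} and \eqref{eq:progress}, and use $2\sqrt n\le\eps'n+1/\eps'$.
On any subsequence of the first $n$ rounds, the relay then satisfies $W\ge G_z/(2\Lambda^3)-E$ with probability at least $1-T^3\delta_{\ell-1}$, where
\[
E=2\Lambda^2\eps'n+\frac{2\Lambda^6V_\ell+\lambda_\ell\len(z)}{\eps'}.
\]
Proposition~\ref{prop:boost} applies with $J\le\Lambda^4$ and gives
\[
\Reg_z(n)\le3\Lambda^{10}\eps'n+\frac{\Lambda^8\bigl(3\Lambda^6V_\ell+\lambda_\ell\len(z)\bigr)}{\eps'}
\le\eps n+\frac{\Pi\bigl(V_\ell+\lambda_\ell\len(z)\bigr)}{\eps}.
\]
The failure probability is at most $\Lambda^4(T^3\delta_{\ell-1}+4e^{-\Lambda})\le\delta_\ell$.
\end{proof}

\section{Regret guarantees for the hierarchical relay algorithm}\label{app:upper}

Let $\chi(\eps)$ be the maximum of $|Y|/\diam Y$ over $\eps$-separated sets $Y\subseteq\K$ with $|Y|\ge2$.
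Then
\begin{equation}\label{eq:chi}
\max\{\C(\eps,0),\,P\chi(\eps)\}\le\C(\eps,P)\le\C(\eps,0)+P\chi(\eps).
\end{equation}

\subsection{A bound for arbitrary profiles}

\begin{lemma}\label{lem:template}
Suppose that $\Gamma\ge1$ and that $\lambda(\eps)\le\Gamma\chi(\eps)$ for every scale $\eps$.
Against any oblivious adversary, with probability at least $1-1/T$, \eqref{eq:HR} satisfies
$\Reg_z(T)\le\Lambda^{23}\,\Gamma\,\Phi(T,\len(z))$ for all paths $z$.
\end{lemma}

\begin{proof}
Fix a path $z$, and let $P=\len(z)$ and $\eps^*=\eps^*(P)\ge\eps_0$.
We may assume $\Phi(T,P)<T$, so that $\eps^*$ is a scale.
By \eqref{eq:chi} and \eqref{eq:critical},
\begin{equation}\label{eq:cost}
\frac{\lambda(\eps)P}{\eps}\le\frac{\Gamma\,\C(\eps^*,P)}{\eps^*}\le\Gamma\eps^*T\qquad\text{for all scales }\eps\ge\eps^*.
\end{equation}
For each scale $\eps$, let $\hat z^\eps$ be the path in $Y_\eps$ given by Lemma~\ref{lem:round}.

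Run $\W^*$ on any fixed subsequence of the rounds, with any fixed default payoffs.
For an interval $I$ of this subsequence, let $I_\eps$ be the set of its rounds whose label corresponds to the scale $\eps$.
Given all labels and the history before an epoch, each relay of that epoch has fresh randomness and faces a fixed payoff sequence.
By a union bound, the following hold with probability at least $1-T^{-10}$:
\begin{itemize}
\item Every relay satisfies \eqref{eq:safe} and \eqref{eq:progress} at all times, for the path $\hat z^\eps$ of its scale.
\item For every interval $I$ and scale $\eps$, we have $G_z(I)/\Lambda\le G_z(I_\eps)+\sqrt{2\Lambda T}$, by Hoeffding's inequality.
\end{itemize}
We work on this event.
Let $\bar\gamma$ be the rate of the last epoch.
Every rate and every scale is at least $T^{-1/2}$.

\para{Step 1: The gain}
In an epoch with rate $\gamma$, each relay has $q\eps=\gamma$.
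By \eqref{eq:safe}, it gains at least half its credit minus $2\Lambda^6\gamma T$.
Summed over relays and epochs, these deductions are at most $4\Lambda^7\bar\gamma T$.
If $\bar\gamma>\eps_0$, the epoch with rate $\bar\gamma/2$ earned a credit of at least $\Lambda^8\bar\gamma T/2$.
Whether or not $\bar\gamma>\eps_0$, we obtain
\begin{equation}\label{eq:gain}
W\ge\Lambda^7\bar\gamma T-\Lambda^8\eps_0T.
\end{equation}

\para{Step 2: The advantage}
Consider an epoch with rate $\gamma$, and let $I$ consist of all its rounds except the last.
Let $\eps=\max\{\gamma,\eps^*\}$.
The relay of scale $\eps$ earns a credit below $\Lambda^8\gamma T$ on $I$, and $|Y_\eps|/\eps\le\gamma T$ by \eqref{eq:net}.
So \eqref{eq:progress} with $q=\gamma/\eps$, together with \eqref{eq:cost} and $\len(\hat z^\eps)\le3P$, gives
\[
G_{\hat z^\eps}(I_\eps)\le\Lambda^3\bigl[(2\Lambda^8+1)\eps T+3\Gamma\eps^*T\bigr].
\]
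By Lipschitz continuity, $G_z(I_\eps)\le G_{\hat z^\eps}(I_\eps)+2\eps T$.
The advantage of $z$ over the whole epoch is therefore at most
\[
1+\Lambda\bigl(G_z(I_\eps)+\sqrt{2\Lambda T}\bigr)\le3\Lambda^{12}(\eps+\Gamma\eps^*)T\le6\Lambda^{12}(\bar\gamma+\Gamma\eps^*)T.
\]
There are at most $\Lambda/6$ epochs, so the total advantage satisfies $G_z\le\Lambda^{13}(\bar\gamma+\Gamma\eps^*)T$.

\para{Step 3: Boosting}
The last bound and \eqref{eq:gain} give $W\ge\Lambda^{-6}G_z-2\Lambda^8\Gamma\eps^*T$.
Proposition~\ref{prop:boost}, with $J\le\Lambda^7$, shows that with probability at least $1-T^{-8}$,
\[
\Reg_z(T)\le\Lambda^{14}\bigl(2\Lambda^8\Gamma\eps^*T+\Lambda\sqrt T\bigr)\le3\Lambda^{22}\Gamma\eps^*T.
\]
Finally, group the paths by their value of $\eps^*$.
There are at most $\Lambda$ groups.
From each, choose a path whose total payoff is within $1$ of the supremum over the group.
These paths are deterministic because the adversary is oblivious.
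A union bound over them, and the inequality $\eps^*(P)T\le2\Phi(T,P)$, complete the proof.
\end{proof}

\subsection{Choosing the profiles}

\begin{proof}[Proof of Theorem~\ref{thm:metric}(b)]
Fix a scale $\eps$, and write $Y=Y_\eps$ and $\chi=\chi(\eps)$.
An open ball of radius $r$ in $Y$ has diameter at most $2r$, so it has at most $\max\{1,2r\chi\}$ points.
Let $b=\lceil\exp\sqrt{\log T\log\log T}\,\rceil$, and use the profile
\[
L=\lceil\log_b|Y|\rceil,\qquad V_j=\min\{b^j,|Y|\},\qquad r_j=b^j/(2\chi).
\]
Then $V_j/r_{j-1}\le2b\chi$, so \eqref{eq:lambda} gives $\lambda(\eps)\le4b\Pi^L\chi$.
We have $L\le1+\sqrt{\log T/\log\log T}$ and $\log\Pi=O(\log\log T)$.
Lemma~\ref{lem:template} therefore applies with $\Gamma=\exp O(\sqrt{\log T\log\log T})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
By comparing volumes, an $\eps$-separated subset of a ball of radius $r\ge\eps$ has at most $(3r/\eps)^d$ points, and $\C(\eps,0)=\Theta(\eps^{-d})$.
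It follows that
\[
\C(\eps,0)/\diam\K\le\chi(\eps)\le3^d(\diam\K)^{d-1}\eps^{-d}.
\]
Hence $\chi(\eps)=\Theta(\eps^{-d})$, and \eqref{eq:chi} gives $\C(\eps,P)=\Theta((1+P)\eps^{-d})$.
The formula for $\Phi$ follows.

Now let $d\ge2$, $Y=Y_\eps$ and $b=2\Pi$.
Let $L$ be the smallest positive integer with $(3b^L)^d\ge|Y|$.
Set $r_j=\eps b^j$ for $j\ge0$, and $V_j=\min\{(3b^j)^d,|Y|\}$ for $j\ge1$.
By the volume bound, $Y$ has level $L$ for this profile.

Since $V_j^{1/d}\le3b^j$, we have $V_j/r_{j-1}\le3b\,V_j^{1-1/d}/\eps$.
For $1\le j<L$, the choice of $L$ gives $V_j^{1/d}\le b^{j-L+1}|Y|^{1/d}$.
As $d-1\ge1$, this implies $V_j^{1-1/d}\le b^{j-L+1}|Y|^{1-1/d}$, which also holds for $j=L$.
Thus
\[
\lambda(\eps)\le\frac{3\Pi b^2|Y|^{1-1/d}}{\eps}\sum_{j=1}^L\Bigl(\frac\Pi b\Bigr)^{L-j}
\le\frac{24\Pi^3|Y|^{1-1/d}}{\eps}=O\bigl(\Pi^3\chi(\eps)\bigr).
\]
Lemma~\ref{lem:template} applies with $\Gamma=O(\Pi^3)$, which is polylogarithmic in $T$.
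\end{proof}

\section{Lower bounds and adaptive adversaries}\label{app:lower}

We use randomized adversaries; by averaging, some realization does at least as well.
As in \cite{GL16}, all actions receive the same noise, which keeps the realized payoffs Lipschitz.

Let $\Psi$ be the standard normal distribution function, and let $\xi_1,\xi_2,\dots$ be independent standard normal variables.
For a height $h\le1$, define the bump $\beta_y(x)=\max\{h-\varrho(x,y),0\}$, and call $\{\beta_y>0\}$ the \emph{cell} of $y$.
In each round the adversary selects a signal $f_t$, which is a bump or zero, and plays
\[
u_t(x)=\Psi(\xi_t+f_t(x)).
\]
These payoffs satisfy Assumption~\ref{asm}, and observing $u_t(x_t)$ is the same as observing $\xi_t+f_t(x_t)$.
The comparator sits at the center of the bump, so its regret is nonnegative in every round.
In a round where the bump is present and $x_t$ is outside its cell, the conditional expected regret is
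\begin{equation}\label{eq:gap}
\E\Psi(\xi_t+h)-\E\Psi(\xi_t)=\Psi(h/\sqrt2)-\Psi(0)\ge h/5.
\end{equation}

\subsection{Oblivious adversaries}

\begin{proof}[Proof of Theorem~\ref{thm:metric}(a)]
We repeat the argument of \cite{ACFS02} on successive windows.
Suppose that $\C(\eps,P)\ge\eps^2T$, and let $Y$ attain the maximum in Definition~\ref{def:phi}.
Set $k=|Y|$, $S=1+\lfloor P/\diam Y\rfloor$ and $h=\eps/4$.
Then $Sk\ge\eps^2T/2$.
Cut time into at most $S$ windows of length at most $\lceil T/S\rceil\le3k/\eps^2$.
In each window use the signal $\beta_y$, for an independent uniform $y\in Y$.
The comparator has length at most $P$, and the $k$ cells are disjoint.

Consider a window of length $n$, and condition on the past.
Let $N_y$ be the number of plays in the cell of $y$.
Let $\E_y$ and $\E_0$ refer to the signals $\beta_y$ and $0$.
The relative entropy from the law under $0$ to the law under $\beta_y$ is at most $h^2\E_0N_y/2$.
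By the inequalities of Pinsker and Jensen,
\[
\frac1k\sum_{y\in Y}\E_yN_y\le\frac nk+\frac{nh}2\sqrt{\frac nk}\le\Bigl(\frac12+\frac{\sqrt3}8\Bigr)n\le\frac{3n}4.
\]
By \eqref{eq:gap}, the expected regret is at least $Th/20=\eps T/80$.
Taking the supremum over $\eps$ completes the proof.
\end{proof}

\subsection{Adaptive adversaries}

We need a slow random path that rarely meets an independent copy of itself.
We use a multiscale random velocity, as in \cite{HM98}.
Let $n=2^H\ge64$.
Let $y_0$ be uniform on $\{0,\dots,n-1\}^d$, and let the variables $\zeta_{j,i}$ be uniform on $[0,1]$, all independent.
With $e_1$ the first basis vector, set
\[
v_s=\sum_{j=0}^H\zeta_{j,\lceil s/2^j\rceil},\qquad
y_s=y_0+\lfloor v_1+\dots+v_s\rfloor e_1,\qquad s=1,\dots,n.
\]
Let $\mu=1/(n(H+2))$.
The points $\mu y_s$ lie in $[0,1]^d$, and consecutive ones are at distance at most $1/n$.

\begin{lemma}\label{lem:overlap}
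Let $y'$ be an independent copy of $y$, let $n'\le n$, and let $N=|\{1\le s\le n':y_s=y'_s\}|$.
If $0<\theta\le1/(32(H+1))$, then $\E[Ne^{\theta N}]\le8n'/n^d$.
\end{lemma}

\begin{proof}
Condition on $y'$.
Because $y_0$ is uniform, $y_s$ takes any given value with probability at most $n^{-d}$.

The interval $(s,s+k]$ contains a dyadic interval of some length $2^j\ge k/4$.
The corresponding variable $\zeta$ does not affect $y_1,\dots,y_s$, and it contributes to $v_1+\dots+v_{s+k}$ a term that is uniform on $[0,2^j]$.
So, given $y_1,\dots,y_s$, the point $y_{s+k}$ takes any given value with probability at most $4/k$.
Moreover, $\sum_{k\le n}4/k\le4(H+1)$.

Let $\omega=e^{2\theta}-1\le4\theta$.
Expanding $e^{2\theta N}=\prod_s(1+\omega\one\{y_s=y'_s\})$ and summing over increasing tuples of times gives
\[
\E e^{2\theta N}-1\le\frac{n'}{n^d}\sum_{i\ge1}\omega^i\bigl(4(H+1)\bigr)^{i-1}\le\frac{2\omega n'}{n^d}\le\frac{8\theta n'}{n^d}.
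\]
The claim follows from $\theta Ne^{\theta N}\le e^{2\theta N}-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
For the upper bound we use the following fact \cite{AB10,Neu15}.
Given $K$, $S$ and $T$, there is a $K$-armed bandit algorithm whose expected regret against the best sequence in hindsight with at most $S$ switches is $O(\sqrt{(S+1)KT}\log(KT))$, for every adaptive adversary.
Run it on an $\eps$-net with $S=\lfloor P/\eps\rfloor$.
By Lemma~\ref{lem:round}, the regret is $O(\eps T+\sqrt{(1+P/\eps)\eps^{-d}T}\log(T/\eps))$.
Now take $\eps=\max\{T^{-1/(d+2)},(P/T)^{1/(d+3)}\}$.

For the lower bound, Theorems~\ref{thm:metric}(a) and~\ref{thm:body} supply the term $T^{\frac{d+1}{d+2}}$.
It remains to obtain the second term for $P>0$.

\para{Step 1: The adversary}
Let $n=2^H$ be the smallest power of $2$ with $n\ge64$ and $n^{d+3}\ge512T/P$.
Then $n\le64(T/P)^{1/(d+3)}$.
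Set
\[
h=\mu/2,\qquad\nu=n^2/8,\qquad\tau=\nu n^d/32.
\]
Here $\nu$ and $\tau$ are integers, and $\nu\le\tau/2$.
If $\tau>T$, then $n>T^{1/(d+2)}$, so the second term of $R$ is at most $64$ times the first and we are done.
We therefore assume $\tau\le T$.

Cut time into $S=\lfloor T/\tau\rfloor$ \emph{slabs} of $\tau$ rounds.
In the leftover rounds the signal is zero and the comparator stays put.
Divide the slabs into groups of $n$, the last of which may be shorter, and draw an independent path $y$ for each group.
In slab $s$ of a group, the comparator is at $\mu y_s$.
The signal is $\beta_{\mu y_s}$ until the learner has played $\nu$ times in its cell during this slab, and it is zero for the rest of the slab.
Counting the jumps between groups, the comparator has length at most $2S/n\le512T/n^{d+3}\le P$.

\para{Step 2: Reduction to a fixed table}
Fix a group with $n'$ slabs and condition on the past.
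The cells of distinct grid points $\mu c\in[0,1]^d$, $c\in\mathbb Z^d$, are disjoint.
For each slab $s$ and each such $c$, draw $\nu$ independent normal variables with variance $1$ and mean $h\one\{y_s=c\}$.
Call this array the \emph{table}.

We simulate the feedback from the table.
Suppose that the $i$-th play in the cell of $\mu c$ during slab $s$ is at $x$, with $i\le\nu$, and let $\alpha=\beta_{\mu c}(x)/h\in(0,1]$.
Answer with $\alpha$ times the $i$-th entry for $(s,c)$, plus independent centered normal noise of variance $1-\alpha^2$.
Answer every other play with an independent standard normal variable.
For each $y$, this reproduces the law of the actions and observations.

Let $D_s$ be the set of those $c$ whose cell is played at least $\nu$ times in slab $s$.
In the simulation, $D_s$ is a function of the table and of randomness that is independent of $y$ and of the table.
Moreover, $|D_s|\le\tau/\nu=n^d/32$.

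\para{Step 3: The learner cannot locate the path}
Let $\E_0$ refer to a table in which all means are zero.
Let $\mathcal L_y$ be the likelihood ratio of the table under the path $y$ with respect to this law, and let
$Z_{s,c}=\E_y[\one\{y_s=c\}\mathcal L_y]$, where $\E_y$ now averages over $y$ only.
We have $\E_0[\mathcal L_y\mathcal L_{y'}]=e^{\theta N}$, with $N$ as in Lemma~\ref{lem:overlap} and $\theta=\nu h^2=1/(32(H+2)^2)$.
Hence
\[
\E_0\sum_{s,c}Z_{s,c}^2=\E[Ne^{\theta N}]\le8n'/n^d.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{s\le n'}\PP(y_s\in D_s)=\E_0\sum_{s\le n'}\sum_{c\in D_s}Z_{s,c}
\le\sqrt{\frac{n'n^d}{32}}\sqrt{\frac{8n'}{n^d}}=\frac{n'}2.
\]

\para{Step 4: The regret}
If $y_s\notin D_s$, the bump is present throughout slab $s$, and the learner plays outside its cell at least $\tau-\nu\ge\tau/2$ times.
By Step 3 and \eqref{eq:gap}, the expected regret is at least
\[
\frac S2\cdot\frac\tau2\cdot\frac h5\ge\frac{Th}{40}=\frac{T}{80\,n(H+2)}.
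\]
Finally, $n\le64(T/P)^{1/(d+3)}$, and $\tau\le T$ implies $H=O(\log T)$.
The last expression is therefore $\Omega\bigl(T^{\frac{d+2}{d+3}}P^{\frac1{d+3}}/\log T\bigr)$.
\end{proof}

\end{document}
```

Correction to the bibliography: the authors of entry `KSU19` should read "R.~Kleinberg, A.~Slivkins and E.~Upfal".
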